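# Online Maximization of Deep Submodular Functions via Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Si Salem et al. reduce the online maximization of weighted threshold potentials to online convex optimization, through a concave relaxation that rounding recovers up to a factor $1-1/e$. Such a potential is a network with one layer of thresholds. We ask how much is lost when layers are stacked, and show that the loss stays bounded. Every threshold network has a concave relaxation, given by a polynomial-size linear program, with ratio $1/2$ at every depth and width. This constant is tight for the relaxation. If no element alone fills more than an $\varepsilon$ fraction of any threshold, the ratio is $1-O(\sqrt\varepsilon)$ at every depth. This exceeds $1-1/e$ for $\varepsilon\le 1/10$, and the order of the loss is optimal for polynomial-time algorithms unless P = NP. Both ratios carry over to static, dynamic and optimistic regret under matroid constraints.

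## 1 Introduction

In online submodular maximization, a learner repeatedly picks an independent set of a matroid and is paid according to a submodular function that it sees only afterwards. Its goal is to earn, up to a sublinear term, an $\alpha$ fraction of the reward of the best fixed set.

Si Salem, Özcan, Nikolaou, Terzi and Ioannidis [1] show that any online convex optimization (OCO) policy achieves this if the rewards have a *sandwich property*: each lies below a concave function, of which one fixed rounding scheme recovers an $\alpha$ fraction. They verify the property for weighted threshold potentials (WTP), which are sums of terms $\min\{b,w\cdot x\}$.

It is natural to feed threshold potentials into further thresholds. The resulting networks are the deep submodular functions of Dolhansky and Bilmes [2], and the class grows strictly with each layer [3]. How does the sandwich ratio decay with depth? A layer-by-layer analysis pays at every layer, and the known analysis of a concave relaxation for this class [4] gives no worst-case constant. We show that the ratio never falls below $1/2$.

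Our contributions are as follows.

- We give a polynomial-size linear programming relaxation for arbitrary threshold networks, and prove that its worst-case ratio is exactly $1/2$. To our knowledge, it is the first efficiently computable concave relaxation for this class with a constant ratio. At depth one it is the relaxation of [1].
- If each element fills at most an $\varepsilon$ fraction of each threshold, we obtain ratio $1/(1+\varepsilon+\sqrt{2\varepsilon})$, independently of depth, width and matroid rank. We know of no earlier guarantee above $1-1/e$ with this independence, even offline.
- The ratio $1/2$ persists when the inputs of the network are matroid rank functions. For ordinary inputs, every rounding scheme that works for coverage functions works at every depth, losing at most a factor $4$.

For unrestricted networks, policies based on the multilinear extension attain ratio $1-1/e$, up to an arbitrarily small error [5, 6]. In that case our improvement is over earlier concave relaxations. For $\varepsilon\le1/10$ it is over these policies as well.

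Secs. 2–4 cover earlier work, background and the problem. The main results are in Sec. 5 and extensions in Sec. 6. Sec. 7 concludes, and the appendices contain the proofs.

| Paper | Class | Concave relaxation | Ratio |
|---|---|---|---|
| [5, 6] | monotone submodular | no | $1-1/e$ |
| [1] | depth one (WTP) | yes | $1-1/e$ |
| [9] (offline) | depth one, unit weights, thresholds $k$ | yes | $1-k^ke^{-k}/k!$ |
| [4] (offline) | any depth | yes | instance dependent |
| **This work** | any depth | yes | $1/2$ |
| **This work** | any depth, influence $\varepsilon$ | yes | $1/(1+\varepsilon+\sqrt{2\varepsilon})$ |

*Table 1: Approximation ratios under matroid constraints. Influence is defined in Sec. 3.*

## 2 Related Work

**Concave Relaxations of Submodular Functions.** Relaxing and rounding gives ratio $1-1/e$ for coverage functions [7] and for sums of weighted matroid rank functions [8]. Barman, Fawzi and Fermé [9] find the optimal ratio when a concave function is applied to coverage counts, and Fahrbach, Liaee and Zadimoghaddam [10] give faster algorithms for these problems. Online versions for WTP functions appear in [1, 11]. All these objectives have one nonlinear layer.

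**Deep Submodular Functions.** The closest work is by Bai, Noble and Bilmes [4], who relax a deep network by evaluating it at fractional inputs. Their guarantee depends on the width of the first layer, the spread of its weights, and the matroid rank. It tends to one as the rank grows with the other quantities fixed, but it is not a worst-case constant. For influence at most one, our relaxation coincides with theirs and our bounds remove these dependencies.

**Rounding under Nested Capacities.** Constant-factor contention resolution is known for unit demands on trees [12], and for laminar matroids even under pairwise independence [13]. There an element uses one unit of capacity along one path, so the failure probabilities along the path form a convergent series. Here an element reaches the output along many paths and may fill a constant fraction of every gate it meets.

Our proofs borrow several classical ideas. The key constraint is the variable upper bound from facility location. The last step in the proof of Theorem 1 resembles the split into revenue and utility in prophet inequalities [15]. Theorem 2 combines the weak-type maximal inequality of Hardy–Littlewood and Doob with a bounded size-bias coupling, as in [16].

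## 3 Technical Preliminary

**Submodularity and Matroids.** Let $V=[n]$. We identify sets with indicator vectors, write $S-i$ and $S+i$ for $S\setminus\{i\}$ and $S\cup\{i\}$, and put $x(A)=\sum_{i\in A}x_i$ and $t_+=\max\{t,0\}$. Let $\mathcal X\subseteq\{0,1\}^n$ be a matroid of rank $r$, and let $\mathcal Y=\mathrm{conv}(\mathcal X)$.

Given $y\in[0,1]^n$, let $R$ contain each $i$ independently with probability $y_i$. The multilinear extension of $f$ is $F(y)=\mathbb E f(R)$. Swap rounding [17] and randomized pipage rounding [8] are polynomial-time random maps $\Xi:\mathcal Y\to\mathcal X$ that do not depend on $f$ and satisfy

$$\mathbb E f(\Xi(y))\ge F(y)\quad\text{for every monotone submodular } f. \tag{1}$$

**Online Learning.** In round $t$ a policy picks $x_t\in\mathcal X$ and then observes $f_t\in\mathcal F$. Its $\alpha$-regret is the supremum over reward sequences of

$$\alpha\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\mathbb E\sum_{t=1}^Tf_t(x_t).$$

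**The Sandwich Property.** The class $\mathcal F$ has this property with ratio $\alpha$ [1, Asm. 2] if there are a rounding $\Xi$ and, for each $f\in\mathcal F$, a concave $\tilde f$ with a common Lipschitz constant, such that

$$\tilde f\ge f\ \text{ on }\mathcal X,\qquad \mathbb E f(\Xi(y))\ge\alpha\tilde f(y)\ \text{ on }\mathcal Y. \tag{2}$$

The rounding-augmented OCO (RAOCO) policy runs an OCO policy on the functions $\tilde f_t$ and rounds its iterates with $\Xi$. Its $\alpha$-regret is at most $\alpha$ times the regret of the OCO policy [1, Thm. 2].

**Deep Threshold Potentials.** A *threshold network* is a directed acyclic graph with an output node $o$. An input node $v$ is labelled by an element $j$ and computes $f_v(x)=x_j$. Every other node is a *gate* and computes

$$f_v(x)=\min\Big\{b_v,\ \sum_u w_{vu}f_u(x)\Big\},$$

where $u$ ranges over its in-neighbours, $w_{vu}>0$ and $b_v\in(0,\infty]$. We call the set function $f=f_o$ a *deep threshold potential* (DTP). It is monotone and submodular, since nonnegative sums and truncations preserve the class of such functions.

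The *depth* is the largest number of finite thresholds on a path, so depth one is the WTP class. We write $\bar f_v(y)$ and $\bar f(y)$ for the same formulas evaluated at fractional $y$. The *influence* of the network is

$$\varepsilon_f=\max_{v:\,b_v<\infty}\ \max_{i\in V}\ \frac1{b_v}\sum_u w_{vu}f_u(\{i\}).$$

## 4 Problem Formulation

Each reward is a DTP, revealed as a network after the decision is made. We seek a relaxation that satisfies Eq. (2), is computable in time polynomial in the size of the network, and has a ratio that does not depend on that size.

At depth one, [1] uses $\bar f$ after clipping each weight at its threshold, which enforces $\varepsilon_f\le1$. At depth two, clipping is no longer enough. For example,

$$f(x)=\sum_{i=1}^n\min\Big\{1,\sum_{k=1}^n\min\{1,x_i\}\Big\}$$

has no weight above its threshold. It equals $1$ on singletons, while $\bar f(\frac1n,\dots,\frac1n)=n$. We must therefore both repair the relaxation and control the rounding loss across layers.

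## 5 Deep Submodular Maximization via Online Convex Optimization

### 5.1 The Case of General Networks

We record how much of the value at each node is due to each element. Define $\tilde f(y)$ as the maximum of $\sum_i a_{o,i}$ over variables $a_{v,i}\ge0$ subject to

$$a_{v,j}\le y_j,\quad a_{v,i}=0\ \ (i\ne j)\qquad\text{for each input $v$ labelled $j$}, \tag{3a}$$

$$a_{v,i}\le\sum_u w_{vu}a_{u,i}\qquad\text{for each gate $v$ and each $i$}, \tag{3b}$$

$$\sum_i a_{v,i}\le b_v\qquad\text{for each gate $v$ with } b_v<\infty, \tag{3c}$$

$$a_{v,i}\le b_vy_i\qquad\text{for each gate $v$ with $b_v<\infty$ and each $i$}. \tag{3d}$$

Constraint (3d) says that an element present with probability $y_i$ can supply at most a $y_i$ fraction of a threshold.

**Lemma 1.** *The function $\tilde f$ is concave and nondecreasing, and equals $f$ on $\{0,1\}^n$. At every $y\in[0,1]^n$, a supergradient $\gamma$ with $0\le\gamma_i\le f(\{i\})$ can be computed in polynomial time. If $\varepsilon_f\le1$, then $\tilde f=\bar f$.*

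Appendix A has the proof. Our first main result is the lower half of the sandwich.

**Theorem 1.** *For every threshold network and every $y\in[0,1]^n$, we have $F(y)\ge\frac12\tilde f(y)$.*

The proof is in Appendix B. The inequality itself is too weak to pass through a threshold by induction. Instead we propagate a *certificate*, which records how much of the fractional solution each set leaves unclaimed. Certificates pass through sums and thresholds without loss, and the factor $2$ is paid once, at the output.

No rounding scheme does better with this relaxation.

**Proposition 1.** *For every $\delta>0$ there are a uniform matroid and a network with $\varepsilon_f=1$ such that $\max_{\mathcal X}f\le(\frac12+\delta)\max_{\mathcal Y}\tilde f$.*

The worst-case ratio of the relaxation thus falls from $1-1/e$ at depth one to exactly $1/2$ at unbounded depth.

### 5.2 The Case of Small Influences

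When it takes many elements to saturate a gate, each gate loses little. We show that these losses do not add up.

**Theorem 2.** *If $\varepsilon_f\le\varepsilon$, then for every $y\in[0,1]^n$,*

$$F(y)\ge\frac{\tilde f(y)}{1+\varepsilon+\sqrt{2\varepsilon}}.$$

The proof is in Appendix C. For $\varepsilon\le1/10$ the ratio is at least $0.646>1-1/e$.

The order $\sqrt\varepsilon$ cannot be improved. Sums of terms $\min\{k,x(A)\}$ have influence $1/k$. Under a cardinality constraint, it is NP-hard to approximate their maximum within any constant above $1-k^ke^{-k}/k!$ [9], and $k^ke^{-k}/k!\sim1/\sqrt{2\pi k}$. Arbitrary depth therefore increases the unavoidable loss by at most a constant factor.

Combining these results gives the online guarantee.

**Theorem 3.** *Let $\mathcal X$ be a matroid, and let $\mathcal F$ consist of DTPs with singleton values at most $L$ and influence at most $\varepsilon\in(0,\infty]$. Then $\mathcal F$ has the sandwich property with*

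$$\alpha=\max\Big\{\frac12,\ \frac1{1+\varepsilon+\sqrt{2\varepsilon}}\Big\}.$$

*RAOCO with online gradient ascent and swap rounding has $\alpha$-regret $O(L\sqrt{rnT})$.*

*Proof.* Eq. (2) follows from Lemma 1, Theorems 1 and 2, and Eq. (1). The supergradients have Euclidean norm at most $L\sqrt n$, and $\mathcal Y$ has diameter at most $\sqrt{2r}$. Gradient ascent therefore has regret $O(L\sqrt{rnT})$ [18], and [1, Thm. 2] applies. ∎

### 5.3 Computational Complexity

For a network with $N$ nodes, program (3) has $nN$ variables and $O(nN)$ constraints. It is solved once per round. If $\varepsilon_f\le1$, no linear program is needed: $\tilde f=\bar f$, and one backward pass through the network gives a supergradient in linear time. In both cases the supergradients are exact and the fractional iterates are deterministic. Projection and rounding cost the same as in [1].

## 6 Extensions

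**Dynamic and Optimistic Settings.** The reductions behind [1, Thms. 4 and 5] use only the sandwich property, so they apply with the ratio of Theorem 3. For example, against comparators of path length $P_T$, gradient ascent with a tuned step size gives dynamic $\alpha$-regret $O(\sqrt{(1+P_T)T})$ for fixed $n$, $r$ and $L$.

**Concave Activations.** Deep submodular functions may use any concave nondecreasing activation $\phi$ with $\phi(0)=0$. A piecewise linear $\phi$ is a nonnegative combination of thresholds and the identity, so it is already covered.

For general activations and depth $d$, interpolate each one at zero and on a geometric grid of ratio $1+\delta/d$ spanning its positive inputs. By concavity, each layer loses at most a factor $1+\delta/d$. This gives a DTP $f'$ with $f'\le f\le e^\delta f'$, and $e^\delta\tilde f'$ is a relaxation of $f$ with ratio $e^{-\delta}/2$.

**Matroid Rank Inputs.** Let an input node $v$ compute the rank function of an arbitrary matroid on $V$, given by an independence oracle. Replace (3a) by the requirement that $a_v\le y$ and that $a_v$ lie in the independence polytope of this matroid. The program remains solvable in polynomial time by the ellipsoid method.

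**Theorem 4.** *Networks with matroid rank inputs and singleton values at most $L$ have the sandwich property with ratio $1/2$ over every matroid $\mathcal X$.*

This covers the closure of the matroid rank sums of [8] under sums and thresholds.

**Other Roundings.** For ordinary inputs, the full strength of Eq. (1) is unnecessary.

**Theorem 5.** *For every DTP $f$ and every $y\in[0,1]^n$, there is a weighted coverage function $h\le f$ with $\mathbb E h(R)\ge\tilde f(y)/4$. Consequently, any random set $X$ with*

$$\Pr[X\cap A\neq\emptyset]\ge\alpha_0\min\{1,y(A)\}\quad\text{for all }A\subseteq V$$

*satisfies $\mathbb E f(X)\ge\alpha_0\tilde f(y)/4$.*

The theorem does not require a matroid constraint. If $X$ has marginals $y$ and pairwise nonpositive correlations, the second moment method gives $\Pr[X\cap A\ne\emptyset]\ge y(A)/(1+y(A))$, so $\alpha_0=1/2$. Hence every negatively correlated rounding in the sense of [1, Def. 1] has ratio at least $1/8$ at every depth. For general submodular functions, even pairwise independence gives no constant [14]. Theorems 4 and 5 are proved in Appendix D.

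## 7 Conclusion

The reduction from online submodular maximization to OCO extends from one layer of thresholds to any number, with ratio $1/2$ in general and $1-O(\sqrt\varepsilon)$ for small influences. Proposition 1 concerns only program (3). We leave open whether a different tractable concave relaxation reaches $1-1/e$ at every depth, and what the best constant in front of $\sqrt\varepsilon$ is.

# Appendices

## A Proof of Lemma 1

The constraints are jointly linear in $(a,y)$ and loosen as $y$ grows. So $\tilde f$ is concave and nondecreasing. By induction over the network, every feasible $a$ satisfies

$$\sum_i a_{v,i}\le\bar f_v(y),\qquad a_{v,i}\le y_if_v(\{i\}). \tag{4}$$

In particular, $\tilde f\le\bar f$.

*Equality cases.* Set $a_{v,j}=y_j$ at inputs labelled $j$. At each gate set $a_{v,i}=\theta_v\sum_u w_{vu}a_{u,i}$, where $\theta_v\in[0,1]$ is the largest value allowed by (3c). Then $\sum_i a_{v,i}=\bar f_v(y)$, and only (3d) needs checking.

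If $y$ is integral, (3d) holds because $a_{v,i}=0$ when $y_i=0$ and $a_{v,i}\le b_v$ otherwise. If $\varepsilon_f\le1$, induction gives

$$a_{v,i}\le y_i\sum_u w_{vu}f_u(\{i\})=y_if_v(\{i\}),$$

which implies (3d). In both cases $\tilde f(y)=\bar f(y)$.

*Supergradients.* Lowering $y_i$ to $y_i'$ and multiplying every $a_{v,i}$ by $y_i'/y_i$ preserves feasibility. By Eq. (4), this lowers $\tilde f$ by at most $(y_i-y_i')f(\{i\})$.

An optimal dual solution of (3) gives a supergradient $\gamma\ge0$. Let $I=\{i:\gamma_i>f(\{i\})\}$. The bound just proved forces $y_i=0$ for $i\in I$. Given any $y'\in[0,1]^n$, let $y''$ be $y'$ with its coordinates in $I$ set to zero. Then

$$\tilde f(y')\le\tilde f(y'')+\sum_{i\in I}y_i'f(\{i\})\le\tilde f(y)+\sum_i\min\{\gamma_i,f(\{i\})\}\,(y_i'-y_i).$$

So clipping each $\gamma_i$ at $f(\{i\})$ leaves a supergradient. ∎

## B Proofs of Theorem 1 and Proposition 1

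### B.I Certificates

Fix $y\in[0,1]^n$. Let $g$ be a nonnegative set function, let $z\in\mathbb R^n_{\ge0}$, and put $\mu=y\cdot z$.

**Definition 1.** A *certificate* for $(g,z)$ is a family of functions $\sigma_i:2^V\to[0,z_i]$, with $\sigma_i(S)=0$ whenever $i\in S$, satisfying the following for every $S$. Writing $\beta_i=\sigma_i(S-i)$ for $i\in S$,

- **(C1)** $\sum_{i\in V}y_i\sigma_i(S)=(\mu-g(S))_+$;
- **(C2)** $\beta(A)\le g(A)$ for every $A\subseteq S$;
- **(C3)** if at least two of the $\beta_i$ are positive, then $\beta(S)\le\mu$.

Informally, $S$ claims an amount $g(S)$ of the fractional value $\mu$, and $\sigma_i(S)$ is the part of $z_i$ left unclaimed. Each $i\in S$ collects the amount $\beta_i$ that the other members leave to it.

**Lemma 2.** *If $(g,z)$ has a certificate, then $\mathbb E g(R)\ge\mu/2$.*

*Proof.* The event $i\in R$ is independent of $R-i$, and $\sigma_i(R-i)\ge\sigma_i(R)$. By (C2) and (C1),

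$$\mathbb E g(R)\ge\mathbb E\sum_{i\in R}\sigma_i(R-i)=\sum_i y_i\,\mathbb E\sigma_i(R-i)\ge\mathbb E\sum_i y_i\sigma_i(R)\ge\mu-\mathbb E g(R).\qquad∎$$

### B.II Closure Properties

**Lemma 3.** *A certificate for $(g,z)$ is also one for $(\min\{b,g\},z)$, provided that $\mu\le b$ and $z_i\le b$ for all $i$.*

*Proof.* Condition (C1) is unchanged because $\mu\le b$, and (C3) does not involve $g$. By (C3), $\beta(S)\le\max\{\mu,\max_i z_i\}\le b$. Together with (C2) for $g$, this gives (C2) for $\min\{b,g\}$. ∎

Sums require an elementary inequality.

**Lemma 4.** *Let $p,q>\Delta>0$. If $D\ge p-\Delta$, $D'\ge q-\Delta$ and $D+D'\ge p+q-\Delta$, then*

$$\frac{p(p-\Delta)}{D}+\frac{q(q-\Delta)}{D'}\le p+q-\Delta.$$

*Proof.* The left side is convex and decreasing in $(D,D')$. Every admissible pair dominates a point of the segment from $(p-\Delta,q)$ to $(p,q-\Delta)$. Equality holds at both endpoints. ∎

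**Lemma 5.** *If $(g_1,z^1)$ and $(g_2,z^2)$ have certificates, so does $(g_1+g_2,z^1+z^2)$.*

*Proof.* Let $\sigma^1,\sigma^2$ be the certificates, $\mu_k=y\cdot z^k$ and $\mu=\mu_1+\mu_2$. With $0/0=0$, define

$$\varphi(t_1,t_2)=\frac{(\mu-t_1-t_2)_+}{(\mu_1-t_1)_++(\mu_2-t_2)_+}.$$

This equals $1$ if $t_k<\mu_k$ for both $k$, and $0$ if $t_k\ge\mu_k$ for both $k$. If $t_1\ge\mu_1$ and $t_2<\mu_2$, it equals $\big(1-\frac{t_1-\mu_1}{\mu_2-t_2}\big)_+$, and the remaining case is symmetric. Thus $\varphi$ takes values in $[0,1]$ and is nonincreasing in each argument. Set

$$\sigma_i(S)=\varphi\big(g_1(S),g_2(S)\big)\big(\sigma_i^1(S)+\sigma_i^2(S)\big).$$

Condition (C1) holds by the choice of $\varphi$. The range condition and (C2) hold because $\varphi\le1$.

For (C3), fix $S$ and suppose that $\beta_i,\beta_j>0$ with $i\ne j$. Let $p=\beta^1+\beta^2$ and $\Delta=p(S)-\mu$. Since $\beta\le p$, we may assume $\Delta>0$. For $l\in\{i,j\}$ put

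$$D_l=\sum_{k=1}^2\big(\mu_k-\beta^k(S-l)\big)_+\ \ge\ \mu-p(S-l)=p_l-\Delta.$$

By (C2), $g_k(S-l)\ge\beta^k(S-l)$. Monotonicity of $\varphi$ then gives

$$0<\beta_l\le p_l\,(p_l-\Delta)_+/D_l.$$

In particular, $p_l>\Delta$.

We claim that, for each $k$,

$$\big(\mu_k-\beta^k(S-i)\big)_++\big(\mu_k-\beta^k(S-j)\big)_+\ge\mu_k-\beta^k(S-i-j).$$

If $\beta^k_i=0$ or $\beta^k_j=0$, one term on the left already suffices. Otherwise (C3) for $\sigma^k$ gives $\beta^k(S)\le\mu_k$, and the left side exceeds the right by $\mu_k-\beta^k(S)\ge0$.

Summing over $k$ gives $D_i+D_j\ge p_i+p_j-\Delta$. Lemma 4 now yields $\beta_i+\beta_j\le p_i+p_j-\Delta$. Hence $\beta(S)\le p(S)-\Delta=\mu$. ∎

### B.III Proof of Theorem 1

Let $a$ be optimal for (3). Put $z_{v,i}=a_{v,i}/y_i$ if $y_i>0$, and $z_{v,i}=0$ otherwise. By Eq. (4), $a_{v,i}=y_iz_{v,i}$ in both cases. We show by induction that $(f_v,z)$ has a certificate for every node $v$ and every vector $0\le z\le z_v$.

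If $v$ is an input labelled $j$, then $z$ is supported on $j$ and $z_j\le1$. Take $\sigma_j(S)=z_j\mathbf 1[j\notin S]$ and all other $\sigma_i=0$. Conditions (C1)–(C3) are immediate.

If $v$ is a gate, (3b) gives $z\le\sum_u w_{vu}z_u$. Scaling down coordinate by coordinate, we can write

$$z=\sum_u w_{vu}z'_u\quad\text{with}\quad 0\le z'_u\le z_u. \tag{5}$$

Each $(f_u,z'_u)$ has a certificate, and multiplying it by $w_{vu}$ gives one for $(w_{vu}f_u,w_{vu}z'_u)$. Repeated use of Lemma 5 gives one for $(\sum_u w_{vu}f_u,z)$. If $b_v<\infty$, then $y\cdot z\le b_v$ by (3c) and $z_i\le b_v$ by (3d), so Lemma 3 completes the step.

Lemma 2 applied to $(f_o,z_o)$ gives $F(y)\ge y\cdot z_o/2=\tilde f(y)/2$. ∎

### B.IV Proof of Proposition 1

Take the uniform matroid of rank $r<n$. Let $p=r/n$ and $b_j=(1-p)^{j-1}$. Define a chain of gates by

$$g_{n+1}=0,\qquad g_j=\min\{b_j,\ b_jx_j+g_{j+1}\}\quad(j=n,\dots,1).$$

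Its influence is $1$, and $g_1(S)=\max_{j\in S}b_j$ for nonempty $S$. Since $pb_j+b_{j+1}=b_j$, downward induction at $y=(p,\dots,p)$ gives $\bar g_j(y)=b_j-(1-p)^n$.

Let $f$ be the average of $g_1$ over all permutations of $V$. Its influence is still $1$, so Lemma 1 gives $\tilde f(y)=\bar f(y)\ge1-e^{-r}$.

Every set of size $r$ has value $\mathbb E(1-p)^{J-1}$, where $J$ is the least element of a uniformly random $r$-subset of $V$. As $n\to\infty$, $J/n$ converges in distribution to the minimum of $r$ independent uniform variables on $[0,1]$. Therefore

$$\max_{\mathcal X}f\ \longrightarrow\ \int_0^1r(1-u)^{r-1}e^{-ru}\,du\le\frac r{2r-1}.$$

Taking $r$ large, and then $n$ large, proves the proposition. ∎

## C Proof of Theorem 2

### C.I Unfolding the Network

Duplicate shared nodes until the network is a tree rooted at $o$. Multiply the function and threshold of each node by the product of the weights on its path to the root. All weights are now $1$, and a leaf $\pi$ computes $c_\pi x_{i(\pi)}$ for some $c_\pi>0$. The function $f$ and the influence are unchanged. The tree may be exponentially large, but it is used only in the analysis.

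Start with $z_o$ at the root and apply the splitting (5) downwards, with the same rescaling. Each leaf receives a number $q_\pi\in[0,c_\pi]$, which is zero if $y_{i(\pi)}=0$. For a set $B$ of leaves define

$$z_i(B)=\sum_{\pi\in B:\ i(\pi)=i}q_\pi,\qquad Z_S(B)=\sum_{i\in S}z_i(B),\qquad \mu(B)=\sum_i y_iz_i(B).$$

Identify each node with the set of leaves below it, and let $m=\tilde f(y)$. By (3c) and Eq. (4),

$$\mu(o)=m,\qquad\mu(v)\le b_v,\qquad z_i(v)\le\min\{1,\varepsilon_f\}\,b_v \tag{6}$$

for every gate $v$ with a finite threshold.

For $S\subseteq V$, let $C$ be the set of topmost gates with $f_v(S)=b_v$. These gates have disjoint leaf sets, and every gate above them simply adds its inputs. Hence

$$f(S)\ge\sum_{v\in C}b_v+Z_S\Big(o\setminus\bigcup_{v\in C}v\Big). \tag{7}$$

### C.II A Maximal Inequality

Assume $m>0$. Define the largest congestion above a leaf by

$$M_S(\pi)=\max_{v\ni\pi}\ Z_S(v)/b_v,$$

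where $v$ ranges over gates and an empty maximum is $0$.

Give each leaf with $i(\pi)\in S$ the weight $q_\pi/\max\{1,M_S(\pi)\}$. The total weight below any gate $v$ is then at most $b_v$. So Eq. (7) implies

$$f(S)\ge\sum_{\pi:\ i(\pi)\in S}\frac{q_\pi}{\max\{1,M_S(\pi)\}}. \tag{8}$$

Draw a leaf $\Pi$ from $\mu/m$, independently of $R$. Put $M=M_R(\Pi)$ and $M'=M_{R+i(\Pi)}(\Pi)$. By Eq. (6), $M'\le M+\varepsilon$. Conditioned on $i\in R$, the set $R$ has the unconditional law of $R+i$. Hence, for every function $\psi$,

$$\mathbb E\sum_{\pi:\ i(\pi)\in R}q_\pi\,\psi(M_R(\pi))=m\,\mathbb E\psi(M'). \tag{9}$$

For $t\ge1$, the set $\{M_S>t\}$ is the disjoint union of the topmost gates with $Z_S(v)>tb_v$. Since $b_v\ge\mu(v)$,

$$Z_S(\{M_S>t\})\ge t\,\mu(\{M_S>t\}).$$

Take $S=R$, average, and apply Eq. (9) with $\psi(s)=\mathbf 1[s>t]$. This gives

$$t\Pr[M>t]\le\Pr[M'>t]\le\Pr[M>t-\varepsilon].$$

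As $M$ is bounded, we may integrate:

$$\tfrac12\,\mathbb E(M-1)_+^2=\int_1^\infty(t-1)\Pr[M>t]\,dt\le\int_1^\infty\big(\Pr[M>t-\varepsilon]-\Pr[M>t]\big)\,dt\le\varepsilon.$$

Thus $\mathbb E(M-1)_+\le\sqrt{2\varepsilon}$. By Eqs. (8) and (9) and Jensen's inequality,

$$F(y)\ge m\,\mathbb E\frac1{\max\{1,M'\}}\ge m\,\mathbb E\frac1{1+\varepsilon+(M-1)_+}\ge\frac m{1+\varepsilon+\sqrt{2\varepsilon}}.\qquad∎$$

## D Extensions

### D.I Proof of Theorem 4

Concavity and the supergradient bound follow as in Appendix A, because matroid polytopes are convex and down-closed. At an integral point $S$, let $a_v$ be the indicator of a basis of $S$ at each input. The construction in Appendix A then gives $\tilde f(S)\ge f(S)$. It remains to supply the base case of the induction in B.III.

Let $\rho$ be a matroid rank function. Let $z\in[0,1]^n$ be such that $a=(y_iz_i)_i$ lies in its independence polytope, and let $\mu=a(V)$. Put

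$$D(S)=a(V\setminus\mathrm{span}\,S)\ \ge\ \mu-\rho(S).$$

With $0/0=0$, define

$$\sigma_i(S)=z_i\,\mathbf 1[i\notin\mathrm{span}\,S]\ \frac{(\mu-\rho(S))_+}{D(S)}.$$

The range condition and (C1) are immediate. If $\beta_i>0$, then $i\notin\mathrm{span}(S-i)$. The elements of $S$ with this property form an independent set and each has $\beta_i\le1$, which gives (C2).

For (C3), suppose $\beta_i,\beta_j>0$ with $i\ne j$, and let $\Delta=\rho(S)-\mu$. If $\Delta\le0$, then (C2) suffices. Otherwise, for $l\in\{i,j\}$ we have $\rho(S-l)=\rho(S)-1$, so

$$0<\beta_l\le(1-\Delta)_+/D(S-l),\qquad D(S-l)\ge1-\Delta.$$

In particular, $\Delta<1$. By submodularity, $K=\mathrm{span}(S-i)\cap\mathrm{span}(S-j)$ has rank at most $\rho(S)-2$. Hence

$$D(S-i)+D(S-j)\ge\mu-a(K)\ge2-\Delta.$$

Lemma 4 with $p=q=1$ gives $\beta_i+\beta_j\le2-\Delta$. At most $\rho(S)-2$ other elements have positive $\beta$, so $\beta(S)\le\rho(S)-\Delta=\mu$.

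The rest of B.III is unchanged, and Eq. (1) completes the proof. ∎

### D.II Proof of Theorem 5

*Construction.* Use the tree of C.I, and discard the leaves with $q_\pi=0$. In depth-first order, assign to the leaves consecutive intervals $I_\pi=(l_\pi,t_\pi]$ of length $y_{i(\pi)}q_\pi$. They partition $(0,m]$, and the leaves below a gate $v$ fill an interval $(l_v,l_v+\mu(v)]$.

Regard $\pi$ as a job of size $q_\pi$ that belongs to $i(\pi)$ and arrives at time $t_\pi$. For a finite set $J$ of jobs, let $Q(J)$ be the set of times at which a unit-speed server, which never idles while work remains, is busy with $J$. Equivalently, $x\in Q(J)$ if and only if the jobs arriving in some window $[x',x]$ have total size greater than $x-x'$.

The set $Q(J)$ grows with $J$, and its length is the total size of $J$. It is a union of busy periods $[s,e)$, each starting with an arrival. Let $Q_i$ be the busy set of the jobs of $i$, and define the weighted coverage function

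$$h_0(S)=\mathrm{length}\Big(\bigcup_{i\in S}Q_i\Big).$$

*Upper bound: $h_0\le2f$.* Fix $S$ and take $C$ as in Eq. (7). Let $J^*$ contain the jobs of $S$ that are not below $C$, together with a job of size $2b_v$ at time $l_v$ for each $v\in C$. Its total size is at most $2f(S)$. It therefore suffices to show that $Q_i\subseteq Q(J^*)$ for $i\in S$.

Let the window $[x',x]$ witness $x\in Q_i$. By Eq. (6), the jobs of $i$ below a gate $v\in C$ contribute at most $b_v$ to this window. Every contributing gate has $l_v\le x$. All of them also have $l_v\ge x'$, except possibly one whose interval contains $x'$.

If there is no exception, the same window witnesses $x\in Q(J^*)$. If $v$ is the exception, use the window $[l_v,x]$. Its length is larger by at most $\mu(v)\le b_v$, and its work is larger by at least $b_v$.

*Lower bound: $\mathbb E h_0(R)\ge m/2$.* Call a job $\pi$ of $i\in R$ *free* if $t_\pi\notin Q_j$ for all $j\in R-i$. Let $Q_i'\subseteq Q_i$ be the busy set of the free jobs of $i$.

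The sets $Q_i'$ are pairwise disjoint. Indeed, if busy periods of two elements met, the later one would start with a free arrival inside the earlier one. So the free jobs have total size at most $h_0(R)$.

If $t_\pi\in Q_j$ for some $j\ne i(\pi)$, then $I_\pi\subseteq Q_j$, because no job of $j$ arrives during $I_\pi$. The event $i(\pi)\in R$ is independent of $R-i(\pi)$. The expected free size contributed by $\pi$ is therefore

$$\mathrm{length}(I_\pi)\,\Pr\Big[t_\pi\notin\bigcup_{j\in R-i(\pi)}Q_j\Big]\ \ge\ \mathrm{length}(I_\pi)-\mathbb E\,\mathrm{length}\Big(I_\pi\cap\bigcup_{j\in R}Q_j\Big).$$

Summing over $\pi$ gives $\mathbb E h_0(R)\ge m-\mathbb E h_0(R)$.

*Conclusion.* Take $h=h_0/2$, and write $h(S)=\sum_A\lambda_A\mathbf 1[S\cap A\ne\emptyset]$ with $\lambda_A\ge0$. Then $h\le f$ and $\mathbb E h(R)\ge m/4$. For $X$ as in the theorem, the union bound gives

$$\mathbb E f(X)\ge\mathbb E h(X)\ge\alpha_0\sum_A\lambda_A\min\{1,y(A)\}\ge\alpha_0\,\mathbb E h(R)\ge\frac{\alpha_0}4\,\tilde f(y).\qquad∎$$
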